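# The graph structure of mixed Nash equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which supports of Nash equilibria are fixed by the *response graph* of a game, which records the players' preferences over unilateral deviations and forgets their payoffs. We consider finite games with no ties in these preferences. For any number of players, we prove that a subgame is the support of an equilibrium under every choice of payoffs if and only if it is a *cyclic saddle*. In such a subgame the players who mix form rings, each one's ranking rotates with the strategy of the next, and every unused strategy is dominated on the subgame by a used one. Matching Pennies, Rock-Paper-Scissors and the games of Shapley and Jordan all have this form. For two players, we also prove that every subgame has exactly one equilibrium under every choice of payoffs if and only if the graph avoids three subgames: Coordination, a $2\times3$ form of Matching Pennies, and one $4\times 4$ graph. Finally, we apply these results to small games and to games which share a graph with a zero-sum game.

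## 1 Introduction

How much must we know about a game before we can say anything about its equilibria? Nash's theorem [1] assumes that each player has a numerical payoff in each profile. A modeller usually knows less, often only which option a player prefers when the others' choices are held fixed. This information is the *response graph*. Biggar and Shames [2] showed that it carries a good deal of structure, and proposed using it to separate the properties of a game which come from preferences from those which come from payoffs. Dominance and pure Nash equilibria are of the first kind. For the outcomes of learning, the separation is the subject of continuing work [3, 4].

For mixed equilibria the position is less clear. Their probabilities certainly depend on payoffs, but their *supports* may not. In Rock-Paper-Scissors we can attach different stakes to every win, tie and loss, separately for each player, and there will still be exactly one equilibrium, using all three strategies. Now compare Table 1. Its response graph is the same for all $0<t<3$. Yet Player 1 mixes Top with Bottom when $t<3/2$ and Middle with Bottom when $t>3/2$. At $t=3/2$ there is a continuum of equilibria.

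| | Left | Right |
|---|---|---|
| **Top** | $3,0$ | $0,1$ |
| **Middle** | $t,0$ | $t,1$ |
| **Bottom** | $0,1$ | $3,0$ |

*Table 1. For $0<t<3$ this game has the response graph called $2\times 3$ MP in [2].*

The closest earlier work is Shapley's theory of *order matrices* [5, 6], which treats zero-sum games given only the order of the entries in each row and column. His generalised saddle points, which extend to arbitrary games [7], contain the support of an equilibrium whatever the payoffs are. They need not equal that support. Particular graphs are known to do better: for instance, every game with the graph of Shapley's $3\times3$ game has a unique, completely mixed equilibrium [8].

Related questions have been asked about best responses under ordinal preferences [9], changes in risk attitude [10], and supports when payoffs lie in given intervals [11]. Other authors adapt the solution concept to ordinal data [12, 13]. In linear algebra, the corresponding subject is sign-solvability [14]. To our knowledge, the graphs which determine the support of a mixed equilibrium have not been characterised, even for two players.

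**The aim of this paper is to give that characterisation**, and to use it to explain where multiple equilibria come from.

### 1.1 Contributions

All our results concern *generic* response graphs, those without ties. Call a subgame *forced* if every game with the given graph has a Nash equilibrium with exactly that support.

Our first main result classifies forced subgames for any number of players: they are the cyclic saddles (Theorem 3.6). The substance of the theorem is necessity. A player's preferences could in principle depend on all opponents in a complicated way. In a forced subgame, the ranking of a player who mixes depends on just one opponent, who mixes over equally many strategies, and it can only rotate. If a subgame is not of this form, it fails to be an equilibrium support on an open set of payoffs.

Our second main result concerns uniqueness in two-player games. Biggar and Shames [2] showed that a game without Coordination has a single sink component. They concluded that Coordination causes the equilibrium selection problem, at least among pure equilibria. We extend this picture to mixed equilibria. Every subgame has a unique Nash equilibrium, for every choice of payoffs, exactly when the graph contains none of three graphs (Theorem 5.3). These are Coordination, the graph of Table 1, and a $4\times4$ graph which we call Double Matching Pennies.

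As consequences, the existence of a forced subgame can be decided in polynomial time (Corollary 6.1), and for graphs of zero-sum games only one of the three obstructions remains (Corollary 6.2).

Proofs are collected in the Appendix.

## 2 Preliminaries

A game has players $1,\dots,N$, finite strategy sets $S_i$ of sizes $n_i$, and payoff functions $u_i$ on the set of profiles $S=\prod_i S_i$. For $s\in S_{-i}=\prod_{k\ne i}S_k$, the *payoff vector* of player $i$ at $s$ is $v_i(s)=u_i(\cdot,s)\in\mathbb R^{S_i}$.

The *response graph* has the profiles as nodes. Two profiles differing in one player's strategy are joined by an arc toward the one that player prefers. It is *generic* if no payoff vector has two equal entries. **All response graphs below are generic.**

A *ranking* is a strict total order, written best first. A vector *realises* a ranking if its entries strictly decrease along it. A response graph $G$ thus amounts to a ranking of $S_i$ for each $i$ and each $s\in S_{-i}$. A *realisation* of $G$ is a game with these rankings. Its payoff vectors may be chosen independently, so the realisations form an open convex set.

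A *subgame* is a product $T=\prod_iT_i$ of non-empty sets $T_i\subseteq S_i$. Every realisation of a subgame extends to a realisation of $G$. Player $i$ is *mixing* in $T$ if $|T_i|\ge2$. A strategy $a\in S_i$ *dominates* $b\in S_i$ *on* $T$ if it is ranked above $b$ at every $t\in T_{-i}$. We say $G$ *contains* a graph if some subgame has that graph, up to renaming strategies and players.

The *coordinates* of a mixed profile $x$ are the probabilities $x_k(a)$. Its *support* is the subgame of strategies with positive probability. For $s\in S_{-i}$ put $x(s)=\prod_{k\neq i}x_k(s_k)$, and let
$$F_i(x)=\sum_{s\in S_{-i}}x(s)\,v_i(s).$$
Then $x$ is a Nash equilibrium if each $x_i$ is supported on the largest entries of $F_i(x)$. A vector is *constant* if all its entries are equal.

With two players, we call the strategies of Player 1 *rows* and those of Player 2 *columns*. The $2\times 2$ graphs without dominated strategies are Matching Pennies (MP), a directed 4-cycle, and Coordination (CO), which has two sinks. The only $2\times3$ graph with no dominated strategy and no CO is $2\times3$ MP [2, Section 6].

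## 3 Equilibria from Graphs

We first confirm that the graph says nothing about an equilibrium's probabilities beyond its support.

**Lemma 3.1.** If $x$ is a Nash equilibrium of some realisation of $G$, then every mixed profile with the same support is a Nash equilibrium of some realisation of $G$.

**Definition 3.2 (Forced).** A subgame $T$ is *forced* if every realisation of $G$ has a Nash equilibrium with support exactly $T$.

A single profile is forced precisely when it is a pure Nash equilibrium. To describe the other forced subgames we need two definitions.

The *rotations* of a ranking $(a_1,\dots,a_n)$ are the $n$ rankings $(a_k,\dots,a_n,a_1,\dots,a_{k-1})$. They share a circular order. A list consisting of all $n$ of them, once each, is a *cyclic family*.

**Definition 3.3 (Cyclic).** A subgame $T$ is *cyclic* if there is a permutation $p$ of its mixing players, without fixed points, such that for each mixing player $i$:

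1. $|T_{p(i)}|=|T_i|$;
2. the ranking of $T_i$ at $t\in T_{-i}$ depends only on $t_{p(i)}$;
3. as $t_{p(i)}$ runs through $T_{p(i)}$, these rankings form a cyclic family.

In particular, a single profile is cyclic. We call $G$ cyclic if $S$ is.

**Definition 3.4 (Saddle).** A subgame $T$ is a *saddle* if, for every player $i$, each strategy outside $T_i$ is dominated on $T$ by a strategy in $T_i$.

This is Shapley's strict generalised saddle point [6, 7]. We do not require it to be minimal.

**Example 3.5.** In Rock-Paper-Scissors, a player's rankings against Rock, Paper and Scissors are $(P,R,S)$, $(S,P,R)$ and $(R,S,P)$, so the graph is cyclic. MP and CO are also cyclic. So is Jordan's game [15], in which three players in a ring each try to mismatch the penny of the next.

**Theorem 3.6 (Support Theorem).** Let $T$ be a subgame of a generic response graph $G$ with any number of players. The following are equivalent.

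(a) $T$ is forced.

(b) A dense set of realisations of $G$ have a Nash equilibrium with support $T$.

(c) $T$ is a cyclic saddle.

The absence of ties matters. In a two-player game with payoffs in $\{0,1\}$, the graph determines each payoff vector up to shifting and positive scaling, so the support of every equilibrium is forced.

## 4 The Rigidity of Rotations

In this section we explain why rotations, and nothing else, appear in Theorem 3.6. Their sufficiency rests on a simple fact.

**Lemma 4.1.** Let $v_1,\dots,v_n\in\mathbb R^n$ realise a cyclic family. There is exactly one probability vector $y$, the *equaliser*, for which $\sum_jy_jv_j$ is constant. It is strictly positive and depends continuously on the $v_j$. By rescaling the $v_j$, it can be made any strictly positive probability vector.

For necessity, we need a way to certify that a player is not indifferent. Any vector $z$ with sum zero and $z\cdot F_i(x)<0$ does this. For fixed payoffs, Herold and Kuzmics [16] use Farkas' lemma to express indifference as a covering by half-spaces. When the payoffs vary, the half-spaces are replaced by cones.

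**Definition 4.2 (Test).** A *test* on a set of $n\ge2$ strategies is a vector $z$ whose entries sum to zero, but have non-zero sum on each non-empty proper subset. A ranking *passes* $z$ if $z$ has positive sum on each of its non-empty proper initial segments. Otherwise it *fails* $z$.

By the cycle lemma, in the form used by Spitzer [17], a given ranking passes a random test with probability $1/n$. At least $n$ rankings are therefore needed to pass all tests between them. There is only one way to achieve this with $n$.

**Lemma 4.3.** Consider a list of $n$ rankings of $n\geq2$ strategies. If every test is passed by one of them, they form a cyclic family.

With many players, a player may have far more than $n_i$ rankings, so this lemma does not apply directly. Call a mixed profile $x$, with any support, an *indifference point* if every $F_i(x)$ is constant.

**Theorem 4.4 (Rigidity).** Suppose every player has at least two strategies and every realisation of $G$ has an indifference point. Then $G$ is cyclic.

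The proof has two ingredients. The first comes from testing all players at once.

**Lemma 4.5.** Under the hypotheses of Theorem 4.4, let $z$ be a test on $S_i$. The ranking of player $i$ passes $z$ at a fraction exactly $1/n_i$ of the profiles in $S_{-i}$.

The second says that we can make one player's indifference use up $n_i-1$ coordinates, at a scale as small as we like.

**Lemma 4.6.** Let $i$ be a player with $n_i\ge2$, and let $0<\beta<1$. There are payoffs for $i$ consistent with $G$, and a number $\alpha\in(0,\beta)$, such that every mixed profile $x$ with $F_i(x)$ constant has at least $n_i-1$ coordinates in $(\alpha,\beta)$.

Giving the opponents of $i$ disjoint intervals leaves at most $n_i-1$ coordinates below them all. It follows that each test is passed on a large product of strategy sets. Lemma 4.5 leaves just enough room for this product, and an induction on the number of strategies shows that it must be obtained by fixing the strategy of a single opponent.

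## 5 Three Obstructions to Uniqueness

We now turn to two-player games. Here a graph which guarantees a unique equilibrium also determines its support.

**Corollary 5.1.** Suppose every realisation of a generic two-player response graph has exactly one Nash equilibrium. Then these equilibria all have the same support, which is a cyclic saddle.

To find the subgames responsible for multiplicity, we ask for uniqueness in every subgame. Games with this property also arise in the epistemic analysis of equilibrium by Brandl and Brandt [18]. We have met two obstructions already, CO and $2\times3$ MP. There is a third.

**Definition 5.2 (Double Matching Pennies).** *Double MP* has rows and columns indexed by $\mathbb Z_4$. At column $j$ the rows are ranked $(j,j+1,j+2,j+3)$. At row $a$ the columns are ranked $(a+2,a+1,a,a+3)$.

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| **0** | $3,1$ | $0,2$ | $1,3$ | $2,0$ |
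| **1** | $2,0$ | $3,1$ | $0,2$ | $1,3$ |
| **2** | $1,3$ | $2,0$ | $3,1$ | $0,2$ |
| **3** | $0,2$ | $1,3$ | $2,0$ | $3,1$ |

*Table 2. A realisation of Double MP.*

The even strategies form a copy of MP which is a saddle, and so do the odd strategies. The graph contains neither CO nor $2\times3$ MP, yet every realisation has exactly three equilibria.

The *best-response map* of a two-player game sends each column to its best row and each row to its best column. We call its periodic orbits *best-response cycles*.

**Theorem 5.3 (Uniqueness Theorem).** For a generic two-player response graph $G$, the following are equivalent.

(a) In every realisation of $G$, every subgame has exactly one Nash equilibrium.

(b) $G$ contains none of CO, $2\times3$ MP and Double MP.

When these hold, each subgame has exactly one best-response cycle. Its strategies form a cyclic subgame, which is the support of the equilibrium.

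Thus a statement about all payoffs and all subgames is settled by inspecting preferences in subgames of size at most $4\times4$. The proof separates the roles of the last two obstructions.

**Definition 5.4 (Balanced).** A subgame is *balanced* if some realisation of it has a completely mixed equilibrium.

**Lemma 5.5.** If a two-player graph contains neither CO nor $2\times3$ MP, then every balanced subgame is cyclic. In particular it is square.

**Lemma 5.6.** If a two-player graph contains neither CO nor $2\times3$ MP, and some subgame has two best-response cycles, then it contains Double MP.

## 6 Applications

Theorem 3.6 gives a common description of several examples in [2]. Rock-Paper-Scissors and the 6-cycle-source, 6-cycle-sink and Reflected 6-cycle graphs are all cyclic, so each has a completely mixed equilibrium under all payoffs. The Inner and Outer Diamond graphs have no dominated strategies, but in each a player ranks three strategies in opposite orders at two profiles. Rotations never do this. Both graphs therefore have an open set of realisations with no completely mixed equilibrium.

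For more players, the theorem restricts the shape of a forced subgame. With three players its dimensions, in some order, are $1\times1\times1$, $n\times n\times1$ or $n\times n\times n$. Up to renaming, just two $2\times2\times2$ graphs guarantee a completely mixed equilibrium. One is Jordan's, and in the other each player in the ring wants to match the next.

Although there are exponentially many subgames, few need to be examined.

**Corollary 6.1.** Given a generic response graph, we can find a forced subgame, or determine that there is none, in time polynomial in the numbers of profiles and players.

A two-player graph is *preference-zero-sum* [2] if it has a zero-sum realisation.

**Corollary 6.2.** A generic preference-zero-sum graph has a unique equilibrium in every subgame of every realisation if and only if it does not contain $2\times3$ MP.

For example, take the zero-sum game on $\mathbb Z_n\times\mathbb Z_n$ in which Player 1 pays $(a-j)\bmod n$ at $(a,j)$. Its graph is MP for $n=2$ and Rock-Paper-Scissors for $n=3$. It is cyclic, so no three strategies are ever ranked in opposite orders, and it avoids $2\times 3$ MP. Every game with this graph, zero-sum or not, has a unique equilibrium in each subgame, and the equilibrium of the whole game is completely mixed.

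## 7 Conclusions

In this paper we asked how much of a mixed equilibrium is determined by strict preferences alone. For any number of players, the supports which persist under all payoffs are the cyclic saddles. For two players, uniqueness in all subgames under all payoffs is characterised by three forbidden graphs.

Two questions remain open. The multiplicity in Table 1 occurs at a single value of $t$, and we have not determined the obstructions to uniqueness for *almost* every realisation. We also do not know which supports persist if payoffs must respect each player's order over all profiles, which allows fewer realisations than the response graph does.

## A Proofs

### A.1 Rankings and tests

**Proof of Lemma 3.1.** Let $x'$ have the same support $T$ as $x$. For each $i$ and $t\in T_{-i}$, multiply $v_i(t)$ by $x(t)/x'(t)$. This preserves the graph, and the new $F_i(x')$ equals the old $F_i(x)$. ∎

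**Proof of Lemma 4.1.** Index by $\mathbb Z_n$ so that $v_j$ realises $(j,j+1,\dots,j-1)$, and put $Q_{aj}=v_j(a-1)-v_j(a)$. Then $\sum_jy_jv_j$ is constant exactly when $Qy=0$.

The off-diagonal entries of $Q$ are positive and its columns sum to zero. For small $\eta>0$, the matrix $\mathrm{Id}+\eta Q$ is therefore column-stochastic with positive entries. By the Perron–Frobenius theorem it fixes exactly one probability vector, which is strictly positive. Continuity follows from uniqueness and compactness of the simplex. Multiplying each $v_j$ by $y_j/y'_j$ changes the equaliser to $y'$. ∎

We use three facts about tests on $n$ strategies. Let $V$ be the space of vectors with sum zero, and let $e_a$ denote the unit vectors. A *random test* is a standard Gaussian vector in $V$, which is a test almost surely.

**(T1)** If a ranking passes $z$, then $z\cdot v>0$ for every $v$ realising it. If it fails $z$, then $z\cdot v<0$ for some $v$ realising it. Indeed, for the ranking $(1,\dots,n)$,
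$$z\cdot v=\sum_{k=1}^{n-1}(z_1+\dots+z_k)\,\big(v(k)-v(k+1)\big),$$
and the differences $v(k)-v(k+1)$ are arbitrary positive numbers.

**(T2)** A ranking passes a random test with probability $1/n$. Exactly one of its rotations passes any given test, namely the one starting just after the unique smallest of the $n$ partial sums. By symmetry, all rotations pass with the same probability.

**(T3)** For a ranking $\pi$, let $K(\pi)\subset V$ be the convex cone of vectors with non-negative sum on every initial segment of $\pi$. It is the closure of the open set of tests passed by $\pi$. For $a\neq b$, it contains $e_a-e_b$ exactly when $\pi$ ranks $a$ above $b$. Hence a ranking is determined by the tests it passes.

**Proof of Lemma 4.3.** The $n$ cones cover $V$, and by (T2) each has Gaussian measure $1/n$. Their interiors are therefore disjoint. Since each cone is the closure of its interior, no point of one is interior to another.

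Let $\pi=(1,\dots,n)$ be one of the rankings. For $1\le k<n$, let $\Phi_k\subset V$ consist of the vectors whose $k$th initial sum is zero and whose other proper initial sums are positive. Each point of $\Phi_k$ is a limit of points outside $K(\pi)$, so it lies in one of the other cones. No other cone meets both $\Phi_k$ and $\Phi_l$ for $k\ne l$, because the sum of a point from each is interior to $K(\pi)$.

There are $n-1$ non-empty sets $\Phi_k$ and $n-1$ other cones. We can thus list the other rankings as $\pi_1,\dots,\pi_{n-1}$ with $\Phi_k\subseteq K(\pi_k)$.

The closure of $\Phi_k$ contains $e_t-e_{t+1}$ for all $t<n$ with $t\ne k$, so $\pi_k$ ranks $t$ above $t+1$ for these $t$. Suppose $\pi_k$ ranked $1$ above $n$. Then for $z\in\Phi_k$, the vector $z+e_1-e_n$ would lie in $K(\pi_k)$ and be interior to $K(\pi)$, which is impossible. So $\pi_k$ ranks $n$ above $1$, and $\pi_k=(k+1,\dots,n,1,\dots,k)$. ∎

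### A.2 The Support Theorem

**Proof of Lemma 4.5.** Choose a test $z_k$ for every player $k$. Call a profile $s\in S$ *good* if, for every $k$, the ranking of $k$ at $s_{-k}$ passes $z_k$.

We claim that a good profile exists. By (T1) and scaling, there is a realisation with $z_k\cdot v_k(s_{-k})=1$ when the ranking passes and $z_k\cdot v_k(s_{-k})=-N$ when it fails. If no profile were good, then $\sum_kz_k\cdot v_k(s_{-k})<0$ for every $s$. Taking expectations would give $\sum_kz_k\cdot F_k(x)<0$ for every $x$. But this sum is zero at an indifference point.

If the tests are random and independent, (T2) shows that the expected number of good profiles is $|S|\prod_k n_k^{-1}=1$. So there is almost surely exactly one. The number is locally constant in the tests, so there is exactly one for every choice of tests.

Now fix $z_i=z$, and suppose that $m$ profiles of $S_{-i}$ give a ranking passing $z$. Averaging over the other tests gives $1=m\,n_i\prod_{k\ne i}n_k^{-1}$. Hence $m=|S_{-i}|/n_i$. ∎

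**Proof of Lemma 4.6.** We use generic powers of a small parameter, a device familiar from polyhedral methods for polynomial systems [19].

Put $d=n_i-1$. For each $s\in S_{-i}$ choose a vector $v(s)$ with sum zero which realises the ranking at $s$. These choices range over open subsets of a $d$-dimensional space, so we can make any $d$ or fewer of them linearly independent. Choose also real numbers $w(s)$ which are linearly independent over $\mathbb Q$. For $\varepsilon>0$, give player $i$ the payoff vectors $\varepsilon^{w(s)}v(s)$. Then $F_i(x)$ is constant only if it is zero.

*Claim:* for small $\varepsilon$, every zero of $F_i$ has at least $d$ coordinates in $(0,\beta)$.

Otherwise there is a sequence $\varepsilon\to0$ with zeros $x^\varepsilon$ having at most $d-1$ such coordinates. Put $c_s=\varepsilon^{w(s)}x^\varepsilon(s)$. Pass to a subsequence on which the set
$$D=\{(k,a):k\ne i,\ 0<x^\varepsilon_k(a)<\beta\}$$
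is fixed and each ratio $c_s/\max_tc_t$ converges. The limits give a non-trivial linear relation among the $v(s)$. So at least $d+1$ of them are positive, say those of $s^0,\dots,s^d$. The differences between the numbers $\log c_{s^l}$ are then eventually bounded.

For each $l$, form the vector consisting of a $1$ followed by the indicators $[s^l_k=a]$ for $(k,a)\in D$. These are $d+1$ integer vectors in dimension at most $d$, so they satisfy a non-trivial integer relation with coefficients $\lambda_l$. In particular $\sum_l\lambda_l=0$, so $\sum_l\lambda_l\log c_{s^l}$ is bounded.

In this sum the terms $\log x_k^\varepsilon(a)$ with $(k,a)\in D$ cancel. All other coordinates which occur lie in $[\beta,1]$. Therefore
$$\sum_l\lambda_l\log c_{s^l}=\Big(\sum_l\lambda_lw(s^l)\Big)\log\varepsilon+O(1).$$
The coefficient of $\log\varepsilon$ is non-zero by the choice of $w$. This contradiction proves the claim.

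Fix such an $\varepsilon$. The zeros of $F_i$ form a compact set. It is covered by the open sets of profiles having at least $d$ coordinates in $(\alpha,\beta)$, which grow as $\alpha$ decreases. Hence a single $\alpha>0$ suffices. ∎

**Proof of Theorem 4.4.** We define $p$ on the players with $n$ strategies, by induction on $n$. Call a player *small* if they have fewer than $n$ strategies and *large* otherwise. Assume that $p$ already permutes the small players and satisfies Definition 3.3 for them. Fix a player $i$ with $n_i=n$. For a test $z$ on $S_i$, let $B(z)\subseteq S_{-i}$ be the set of profiles at which the ranking of $i$ passes $z$.

*Step 1: payoffs for the opponents.* Give each small player $k$ payoff vectors which depend only on the strategy of $p(k)$ and have the uniform equaliser. At any indifference point, every small player then plays uniformly. Put $\beta_0=1/\max_kn_k$. Each player has a coordinate at least $\beta_0$. So at an indifference point at most $\sum_{k\text{ large}}(n_k-1)$ coordinates are below $\beta_0$, and they all belong to large players.

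List the large players other than $i$ as $k_1,\dots,k_m$. Applying Lemma 4.6 to each in turn gives their payoffs and numbers $\beta_0>\beta_1>\dots>\beta_m>0$, such that an indifference point has at least $n_{k_l}-1$ coordinates in $(\beta_l,\beta_{l-1})$. Put $\beta=\beta_m$. Whatever payoffs $i$ is given, an indifference point has at most $n-1$ coordinates below $\beta$, all belonging to large players.

*Step 2: the shape of $B(z)$.* By (T1), we can choose payoffs for $i$ with $z\cdot v_i(s)=1$ on $B(z)$ and $z\cdot v_i(s)=-2\beta^{-N}$ elsewhere. Let $x$ be an indifference point, and for $k\neq i$ let $R_k=\{a:x_k(a)\ge\beta\}$. If a profile of $\prod_{k\ne i}R_k$ lay outside $B(z)$, we would have $0=z\cdot F_i(x)\le1-2$. So $\prod_{k\neq i} R_k\subseteq B(z)$.

Put $d_k=n_k-|R_k|$. By Step 1, $\sum_{k\neq i} d_k\le n-1$, and $d_k>0$ only if $n_k\ge n$. Lemma 4.5 now gives
$$\frac1n=\frac{|B(z)|}{|S_{-i}|}\ \ge\ \prod_{k\ne i}\Big(1-\frac{d_k}{n_k}\Big)\ \ge\ \prod_{k\ne i}\Big(1-\frac{d_k}{n}\Big)\ \ge\ 1-\sum_{k\neq i}\frac{d_k}{n}\ \ge\ \frac1n .$$
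Equality holds throughout. The third inequality is strict if two of the $d_k$ are positive. So exactly one is positive, and it has $d_k=n-1$ and $n_k=n$. We conclude that
$$B(z)=\{s\in S_{-i}:s_k=a\}$$
for some opponent $k=k(z)$ with $n$ strategies and some $a\in S_k$.

*Step 3: the opponent does not depend on $z$.* Two sets of this form with different $k$ intersect. For $b\in S_i$, the vector $z^b=ne_b-(1,\dots,1)$ is a test, passed exactly by the rankings with $b$ first. The sets $B(z^b)$ are pairwise disjoint, so they have the same $k$, which we call $p(i)$.

Any test $z$ has a negative entry, say at $b$. Then $B(z)$ is disjoint from $B(z^b)$, so $k(z)=p(i)$. By (T3), the ranking of $i$ depends only on the strategy of $p(i)$. Every test is passed by one of these $n$ rankings, so they form a cyclic family by Lemma 4.3.

*Step 4: $p$ is injective.* Suppose two players with $n$ strategies have the same image $k$. Give both of them payoff vectors depending only on the strategy of $k$, with different equalisers. Then there is no indifference point, a contradiction. So $p$ permutes the players with $n$ strategies, which completes the induction. ∎

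**Proof of Theorem 3.6.** Let $X_T$ be the set of mixed profiles with support contained in $T$.

*(c) implies (a).* Let $x\in X_T$, let $i$ be a mixing player, and let $j\in T_{p(i)}$. Write $v_{i,j}(x)$ for the restriction of $F_i$ to $T_i$ when $p(i)$ plays $j$ and the others follow $x$. It is an average of vectors realising one ranking, so it realises that ranking too. Thus the vectors $v_{i,j}(x)$, for $j\in T_{p(i)}$, realise a cyclic family.

Replace $x_{p(i)}$ by their equaliser, simultaneously for all mixing $i$. As $p$ is a permutation, this defines a continuous map from $X_T$ to itself. By Brouwer's theorem it has a fixed point. This point has support $T$, and at it each player $i$ is indifferent on $T_i$. Since $T$ is a saddle, every other strategy earns less, so the point is a Nash equilibrium.

*(a) implies (b)* trivially.

*(b) implies (c).* Taking limits of equilibria, we find that every realisation has the following property:

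$(\dagger)$ there is an $x\in X_T$ against which, for each $i$, every strategy in $T_i$ is a best response.

Regard $T$ as a game among its mixing players. Its realisations extend to $G$, so by $(\dagger)$ each has an indifference point. Hence $T$ is cyclic, by Theorem 4.4 or trivially if no player is mixing.

Suppose that some $r\in S_i\setminus T_i$ is not dominated on $T$ by any member of $T_i$. Let $\bar x$ be uniform on $T$. For $t\in T_{-i}$, let $v_i(t)$ be the indicator vector of the strategies ranked at least as high as $r$, plus $\eta$ times a vector realising the ranking at $t$. Each $a\in T_i$ is below $r$ at some $t$. So for small $\eta>0$, strategy $r$ earns more against $\bar x$ than any member of $T_i$.

Since $T$ is cyclic, each $a\in T_i$ is first among $T_i$ at some $t\in T_{-i}$. Add a non-negative constant to the entries of $v_i(t)$ for $a$ and all strategies above it. This preserves the ranking, leaves the rest of $T_i$ unchanged, and does not lower $r$. In this way we raise all members of $T_i$ to the largest of their payoffs against $\bar x$, while $r$ still earns more.

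Give every mixing player $k\ne i$ payoff vectors which, on $T$, depend only on the strategy of $p(k)$ and have the uniform equaliser. Extend to a realisation of $G$ and take $x$ from $(\dagger)$. Then $x_{p(k)}$ is uniform for each mixing $k\neq i$. If $i$ is not mixing, this gives $x=\bar x$. If $i$ is mixing, it gives $v_{i,j}(x)=v_{i,j}(\bar x)$ for all $j$. Both $x_{p(i)}$ and $\bar x_{p(i)}$ equalise these vectors, so again $x=\bar x$.

But no member of $T_i$ is a best response to $\bar x$. This contradiction shows that $T$ is a saddle. ∎

### A.3 The Uniqueness Theorem

**Proof of Corollary 5.1.** Norde [20] proved that every finite two-player game has an equilibrium in which every pure best response has positive probability. A unique equilibrium must have this property. It also varies continuously with the payoffs, by uniqueness and compactness.

Under a small change of payoffs, used strategies therefore remain used and unused strategies remain strictly worse. The support is thus locally constant on the convex set of realisations, and hence constant. Now apply Theorem 3.6. ∎

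For non-empty sets $R$ of rows and $C$ of columns, say that $C$ *balances* $R$ if the rankings of $R$ at the columns in $C$ can be realised by vectors with constant sum. Define "$R$ balances $C$" symmetrically. By rescaling, $R\times C$ is balanced exactly when each set balances the other. Clearly a balanced subgame has no dominated strategy. We also use the following facts, for both players.

**(B1)** If $C$ balances $R$, then every superset of $C$ balances every non-empty subset of $R$. Give the new columns very small vectors, subtract their sum from one of the old vectors, and restrict.

**(B2)** If each row of $R$ is first among $R$ at some column of $C$, then $C$ balances $R$. Raise the first entries until the sum is constant.

**Lemma A.1.** Suppose $R\times C$ is balanced, and every balanced subgame of it, including itself, is square. Then $R\times C$ is cyclic.

*Proof.* Let $n=|R|=|C|$, and assume $n\ge2$. Consider the convex set of tuples $(v_j)_{j\in C}$ of sum-zero vectors realising the rankings of $R$. Let $Y$ consist of the tuples with $0$ in their convex hull. It is non-empty and relatively closed.

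Take a tuple in $Y$, and a probability vector $y$ with $\sum_jy_jv_j=0$. By (B1), the subgame $R\times\operatorname{supp}y$ is balanced, so every such $y$ is strictly positive. The $v_j$ are then affinely independent, since an affine dependence would let us move $y$ to the boundary of the simplex. So $0$ is interior to their convex hull in the $(n-1)$-dimensional space of sum-zero vectors. This persists under perturbation.

Thus $Y$ is also open, and so contains every tuple. By (T1), no test is failed by all $n$ rankings, and Lemma 4.3 shows that they form a cyclic family. The same argument applies to Player 2. ∎

In a cyclic two-player game, both the rows and the columns have a circular order. For distinct columns $j,j'$ we define two non-empty proper sets of rows.

- $I(j,j')$ is the arc of rows which starts at the best response to $j$ and ends just before the best response to $j'$.
- $W(j,j')$ is the set of rows at which $j'$ is ranked above $j$. These are the rows whose best response lies in the arc $(j,j']$ of columns.

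The ranking at $j$ lists $I(j,j')$ and then its complement. The ranking at $j'$ lists the same two blocks in the other order.

**Lemma A.2.** A cyclic two-player game contains no CO if and only if, for all distinct $j,j'$, one of $I(j,j')$ and $W(j,j')$ contains the other.

*Proof.* Write $I$ and $W$ for these sets. Columns $j$ and $j'$ rank two rows oppositely exactly when one row, $a$, is in $I$ and the other, $b$, is not. In that case $\{a,b\}\times\{j,j'\}$ is CO exactly when $(a,j)$ and $(b,j')$ are its sinks. This means $a\notin W$ and $b\in W$. ∎

**Proof of Lemma 5.5.** By Lemma A.1, it suffices to show that every balanced subgame is square. Suppose not, and let $R\times C$ be a minimal non-square balanced subgame. By symmetry assume $|R|>|C|=k$, where necessarily $k\ge2$. We will find three rows and two columns forming a subgame with no dominated strategy. In the absence of CO this subgame is $2\times3$ MP, a contradiction.

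*Step 1: two cyclic subgames.* Choose vectors $w_a$, for $a\in R$, which realise the rankings of $C$ and have constant sum. The probability vectors $x$ with $\sum_ax_aw_a$ constant form a polytope, cut out of the non-negative orthant by $k$ linear equations. Each vertex therefore has a support $R'$ of size at most $k$.

The subgame $R'\times C$ is balanced, so $|R'|=k$ by minimality. It stays balanced when another row of $R$ is added, by (B1), so $|R|=k+1$. The polytope contains the uniform vector, so two of its vertices have different supports, say $R\setminus\{r\}$ and $R\setminus\{a\}$. By minimality and Lemma A.1, each of these forms a cyclic subgame with $C$.

If $k=2$, then $R\times C$ is the subgame we want. So assume $k\ge3$.

*Step 2: comparing $a$ and $r$.* The other $k-1$ rows carry $k-1$ rotations of one ranking of $C$. Rows $a$ and $r$ must both carry the remaining rotation, so they rank the columns identically.

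Write the circular order of $R\setminus\{r\}$ as $(a,1,\dots,k-1)$. Let column $0$ be the one with $a$ first among these rows, and let column $j\geq 1$ be the one with $j$ first. On the rows $\{1,\dots,k-1\}$, columns $0$ and $1$ both induce the ranking $(1,\dots,k-1)$, and no other pair of columns agree.

In $R\setminus\{a\}$, the column with $r$ first and the column with $r$ last agree on $\{1,\dots,k-1\}$. They are therefore columns $0$ and $1$ in some order, and the circular order of $R\setminus\{a\}$ is $(r,1,\dots,k-1)$.

Suppose that $r$ is last at column $0$. Then columns $0$ and $1$ rank $R$ as
$$(a,1,\dots,k-1,r)\qquad\text{and}\qquad(r,1,\dots,k-1,a).$$
Each column is best at some row of $R\setminus\{r\}$, so some row $b\in\{1,\dots,k-1\}$ ranks columns $0$ and $1$ oppositely to $a$. Then $\{a,b,r\}\times\{0,1\}$ has no dominated strategy, as required.

We may therefore assume that, in $R\setminus\{a\}$, row $r$ is first at column $0$ and last at column $1$. Then at every column, $a$ and $r$ compare in the same way with each of $1,\dots,k-1$.

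*Step 3: a connected graph of columns.* Work in the cyclic game $(R\setminus\{r\})\times C$. Join two columns if, for one of their two orderings $(j,j')$, we have $a\in I(j,j')\cap W(j,j')$. We show that this graph is connected.

Let $h$ and $\ell$ be the best and worst columns at row $a$. Then $h$ immediately follows $\ell$ in the circular order, so $W(\ell,h)=\{a\}$. Lemma A.2 gives $a\in I(\ell,h)$, so $\ell$ and $h$ are joined. For any other column $j$, row $a$ lies in both $W(\ell,j)$ and $W(j,h)$. Since $I(\ell,h)\subseteq I(\ell,j)\cup I(j,h)$, column $j$ is joined to $\ell$ or to $h$.

Neither of $a$ and $r$ dominates the other on $R\times C$. By connectedness, there are joined columns $j,j'$ which rank $a$ and $r$ oppositely. Order them so that $a\in I(j,j')\cap W(j,j')$. These two sets are nested and proper, so some row $b\in\{1,\dots,k-1\}$ lies outside both.

Columns $j$ and $j'$ rank $a$ and $b$ oppositely, and hence also $r$ and $b$. Rows $a$ and $b$ rank $j$ and $j'$ oppositely. So $\{a,b,r\}\times\{j,j'\}$ has no dominated strategy. ∎

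**Proof of Lemma 5.6.** Pass to a minimal subgame $R\times C$ with at least two best-response cycles. By minimality, its strategies are exactly those of two cycles. It is balanced by (B2), and hence cyclic by Lemma 5.5. Colour the strategies of one cycle $\chi=+1$ and those of the other $\chi=-1$. For a set $X$ of rows, let $\chi(X)$ be the sum of their colours.

*Step 1: the colours alternate.* Suppose a row $a$ and its circular successor $a^+$ have the same colour. Deleting $a$ changes only one best response, from $a$ to $a^+$. Best responses still preserve colour, and both colours still occur. So two cycles remain, contrary to minimality. The same holds for columns.

The colours therefore alternate around both circles. This gives $\chi(R)=0$ and
$$\chi\big(I(j,j')\big)=\tfrac12\big(\chi(j)-\chi(j')\big)=-\chi\big(W(j,j')\big).\tag{1}$$

*Step 2: twins.* For rows $a,b$ and columns $j,j'$, define the following combination of indicators:
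$$\Delta(a,b;j,j')=\big([a\succ b\text{ at }j]-[a\succ b\text{ at }j']\big)+\big([j\succ j'\text{ at }a]-[j\succ j'\text{ at }b]\big).$$
This definition is symmetric in the players, and gives zero if $a=b$ or $j=j'$. For $j\ne j'$, write $I=I(j,j')$ and $W=W(j,j')$. The first bracket is $1_I(a)-1_I(b)$ and the second is $1_W(b)-1_W(a)$. Hence
$$\Delta(a,b;j,j')=(1_I-1_W)(a)-(1_I-1_W)(b).\tag{2}$$
By Lemma A.2, $|\Delta|\le1$.

Call two columns *twins* if $\Delta$ vanishes on them for all pairs of rows, and define twin rows symmetrically. By (2) and Lemma A.2, distinct columns are twins exactly when $I=W$. By (1), twin columns have the same colour. By symmetry, so do twin rows.

*Step 3: twins come in pairs.* Fix distinct rows $a,b$. The first bracket in $\Delta$ has the form $f(j)-f(j')$. So does the second, where $f$ is the indicator of the arc of columns defined like $I$ with the players exchanged. Fixing a column $j_0$ of colour $+1$, we obtain
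$$\Delta(a,b;j,j')=\Delta(a,b;j_0,j')-\Delta(a,b;j_0,j).\tag{3}$$

For $j\ne j_0$, Lemma A.2 shows that $1_{I(j_0,j)}-1_{W(j_0,j)}$ is a constant plus the indicator of some set $X_j$ of rows. Put $X_{j_0}=\emptyset$. By (1), (2) and $\chi(R)=0$,
$$\Delta(a,b;j_0,j)=1_{X_j}(a)-1_{X_j}(b),\qquad \chi(X_j)=1-\chi(j)\in\{0,2\}.$$

If $a\in X_{j'}\setminus X_j$ and $b\in X_j\setminus X_{j'}$, then (3) gives $\Delta=2$, which is impossible. So the sets $X_j$, together with $R$, form a chain. By (3), two rows are twins exactly when no $X_j$ separates them. The classes of twin rows are thus the differences between consecutive distinct sets in this chain.

Each class therefore has colour sum $0$ or $\pm2$. It is also non-empty and of one colour, so it has exactly two members. By symmetry, the columns also fall into twin pairs, each of one colour.

*Step 4: finding Double MP.* Place each column on the circle of rows, at its best response. Two twins have the same colour, so an odd number of columns lie on each side of them. Some other twin pair therefore has one member on each side.

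Name these four columns $0,1,2,3\in\mathbb Z_4$ in this circular order, so that $t$ and $t+2$ are twins. Give their best responses the same names. At column $j$ these four rows are ranked $(j,j+1,j+2,j+3)$.

Among the four rows, $W(t,t+2)=I(t,t+2)$ contains exactly $t$ and $t+1$. So row $a$ ranks column $a+2$ above $a$, and column $a+1$ above $a+3$. The four rows thus rank the four columns in four different ways, which must be all four rotations of one ranking.

Column $2$ is above column $0$ in exactly two of these rotations. So $0$ and $2$ are not adjacent in Player 2's circular order of the four columns, and that order is $(0,1,2,3)$ or $(0,3,2,1)$. In the first case we would have, in the whole of $R\times C$,
$$W(0,1)=W(0,2)\cap W(3,1)=I(0,2)\cap I(3,1)=I(0,1).$$
Then $0$ and $1$ would be twins, contrary to Step 3.

So the order is $(0,3,2,1)$. Its only rotation with $a+2$ above $a$ and $a+1$ above $a+3$ is $(a+2,a+1,a,a+3)$. The subgame is Double MP. ∎

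**Proof of Theorem 5.3.** First assume only that $G$ contains neither CO nor $2\times3$ MP. Let $R\times C$ be the support of an equilibrium of some realisation. It is balanced, and so cyclic by Lemma 5.5.

Suppose the best response $r$ to some $j\in C$ lies outside $R$. Increasing $u_1(r,j)$ preserves the graph. A suitable non-negative increase makes $r$ earn exactly the equilibrium payoff, so $C$ balances $R\cup\{r\}$. By (B1), $(R\cup\{r\})\times C$ is then balanced. It is not square, contrary to Lemma 5.5. The same argument applies to Player 2.

So the best-response map preserves the strategies of $R\times C$, and it permutes them because $R\times C$ is cyclic. Thus every equilibrium support is cyclic and is a union of best-response cycles. By Lemma 4.1, no two equilibria have the same support.

*(b) implies (a).* By Lemma 5.6 there is only one best-response cycle. So there is at most one equilibrium, with the stated support, and one exists by Nash's theorem. Since (b) passes to subgames, the same holds in each of them.

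*(a) implies (b).* Realisations of subgames extend to $G$, so it suffices to show that each of the three graphs has a realisation with several equilibria. CO has two pure equilibria. In Table 1 with $t=3/2$, any profile in which Player 2 mixes uniformly and Bottom has probability $1/2$ is an equilibrium.

In Double MP, the even strategies form an MP subgame. On it, rows $0$ and $2$ dominate rows $1$ and $3$ respectively, and columns $2$ and $0$ dominate columns $1$ and $3$ respectively. So it is a cyclic saddle. Adding $1$ to all labels shows the same for the odd strategies, and the whole game is also a cyclic saddle. By Theorem 3.6, every realisation has at least three equilibria. ∎

We can now verify the claims made after Table 2. In Double MP we have $I(j,j+1)=\{j\}\subseteq W(j,j+1)$ and $I(j,j+2)=W(j,j+2)$. Exchanging the two columns complements both sets, so Lemma A.2 shows that there is no CO. There is no $2\times3$ MP, because rotations never reverse three strategies. There are just two best-response cycles, so the first part of the proof above allows at most three equilibria.

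### A.4 Applications

**Proof of Corollary 6.1.** Call a subgame $T$ *closed* if $T_i$ contains the best response to each profile in $T_{-i}$, for every $i$. For each profile $s$, compute the smallest closed subgame $T(s)$ containing it by repeatedly adding best responses. Then check directly whether $T(s)$ is a cyclic saddle. This takes polynomial time. By Theorem 3.6, it remains to show that if some $T$ is a cyclic saddle, then so is some $T(s)$.

Saddles are closed. Let $T'\subseteq T$ be a minimal closed subgame, so that $T'=T(s)$ for any $s\in T'$. For a player $i$ mixing in $T$, best responses give a bijection $T_{p(i)}\to T_i$ which maps $T'_{p(i)}$ into $T'_i$. Comparing sizes around each cycle of $p$ shows that it maps $T'_{p(i)}$ onto $T'_i$.

The rankings of $T_i$ which occur on $T'$ are therefore the rotations starting in $T'_i$. Their restrictions to $T'_i$ form a cyclic family, so $T'$ is cyclic. Each strategy in $T_i\setminus T'_i$ is dominated on $T'$ by the nearest member of $T'_i$ preceding it in the circular order. Since $T$ is a saddle and dominance is transitive, $T'$ is a saddle too. ∎

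**Proof of Corollary 6.2.** Every subgame of a zero-sum game has a convex set of equilibria. Every realisation of CO or of Double MP has exactly three equilibria. So a preference-zero-sum graph contains neither, and the result follows from Theorem 5.3. ∎
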